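# ALISTA Revisited: A Balanced Step Size Gives a Short Proof of Linear Convergence under Incoherence

Claude

*Autonomous unpublished manuscript*

## Highlights

We give short, self-contained proofs of the two recovery bounds of Liu, Chen, Wang and Yin [3] for noiseless measurements.

- **Upper bound.** For bounded $s$-sparse signals and coherence $\mu$ with $(2s-1)\mu<1$, the full range of [3], linear convergence follows from **one scalar inequality** at step size $1/(1+\mu)$. The induction does not track supports.
- **Other step sizes.** Under the same assumptions, that inequality also gives the rate of [3] for every step size allowed there.
- **Lower bound.** For uniformly distributed nonzero entries and uniformly nonsingular layers without false positives, a **one-layer recursion** shows that the error decays at most geometrically, with high probability.

## Introduction to Analytic LISTA (ALISTA)

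**Problem:** A dictionary $\mathbf D\in\mathbb R^{N\times M}$ with unit columns is given, and we estimate a sparse $\mathbf x^*$ from $\mathbf b=\mathbf D\mathbf x^*+\varepsilon$. Except in the section on robustness, $\varepsilon=0$.

**LISTA-CP:** Gregor and LeCun [1] turned iterative soft thresholding into a trainable network. Its coupled form [2] is

$$\mathbf x^{k+1}=\eta_{\theta_k}\big(\mathbf x^k-(\mathbf W^k)^T(\mathbf D\mathbf x^k-\mathbf b)\big),\qquad\textbf{(LISTA-CP)}$$

where $\theta_k\ge0$ and $\eta_\theta(u)=\operatorname{sign}(u)\max\{|u|-\theta,0\}$ acts entrywise. We write $\mathbf e^k=\mathbf x^k-\mathbf x^*$ and $S=\operatorname{supp}\mathbf x^*$. A layer then reads

$$\mathbf x^{k+1}=\eta_{\theta_k}\big(\mathbf x^*+(\mathbf I-(\mathbf W^k)^T\mathbf D)\,\mathbf e^k\big).\tag{1}$$

**ALISTA:** The main theorem of [3] says that linear convergence needs no learned matrices. Scalar multiples $\mathbf W^k=\gamma_k\tilde{\mathbf W}$ of one matrix computed from $\mathbf D$ suffice. A companion theorem bounds the error from below.

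**Earlier proofs:** The argument of [2, 3] first excludes false positives by induction. It then bounds the error on $S$ through a subgradient inclusion, treating the diagonal of $\tilde{\mathbf W}^T\mathbf D$ separately. Finally it takes a supremum over all signals, which also defines the thresholds. See [4] for a recent account of this theory.

The shortest alternative we know is the $\ell_\infty$ induction of Jiao, Jin and Lu [5], which Zarka, Thiry, Angles and Mallat [6] adapted to ALISTA weights and nonnegative codes. It is stated for $2s\mu<1$. It also carries a support hypothesis and makes separate estimates on and off $S$.

**Related ideas:** The ingredients of our upper bound are known.

- Lemma 1 is the shrinkage property of soft thresholding used by Donoho [7].
- Rescaling by $1/(1+\mu)$ appears in work of Juditsky and Nemirovski on $\ell_1$ minimization [8, Section 4.3]. Their non-Euclidean matching pursuit [9, Section 7] obeys the same kind of error recursion as ours, but it thresholds the correction rather than the iterate.
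- The closest result is due to Wang, Zeng, Peng, Chang and Xu [10, Theorem 3]. They obtain the $\ell_1$ contraction factor $2s\max\{|1-\gamma|,\gamma\mu\}$, which equals ours at $\gamma=1/(1+\mu)$. Their weight is $\gamma\mathbf D$, and their threshold is an order statistic of the current input. ALISTA needs thresholds that are fixed in advance for all signals.

## Our Contributions

- We combine these ingredients into a proof of the main theorem of [3] that treats all matrix entries alike and all coordinates alike. It needs no support induction, subgradient or supremum over signals. It gives closed-form parameters and works from any initial point.
- We prove the lower bound by following the largest probability that the error lies in a ball of given radius. Allowing the ball an arbitrary center reduces the analysis to a single layer.

No result from the literature is used in the proofs.

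## From Coherence to Contraction

**Coherence Minimization:** As in [2, 3], let $\tilde{\mathbf W}$ attain

$$\mu=\min_{\substack{\mathbf W\in\mathbb R^{N\times M}\\ (\mathbf W_{:,i})^T\mathbf D_{:,i}=1\ \forall i}}\ \max_{i\ne j}\big|(\mathbf W_{:,i})^T\mathbf D_{:,j}\big|.\tag{2}$$

The absolute value is sometimes omitted in print, but without it the problem is unbounded for $\mathbf D=\mathbf I$. The minimum exists because the feasible products $\mathbf W^T\mathbf D$ form an affine subspace of $\mathbb R^{M\times M}$ containing $\mathbf D^T\mathbf D$, and $\mu$ is its distance from $\mathbf I$ in the largest-entry norm.

**Assumption 1.** The signal lies in $\mathcal X(B,s)=\{\mathbf x:\|\mathbf x\|_\infty\le B,\ \|\mathbf x\|_0\le s\}$, where $B>0$, $s\ge1$ and $(2s-1)\mu<1$.

This is the hypothesis $s<(1+1/\mu)/2$ of [3]. Set

$$\nu=\frac{\mu}{1+\mu},\qquad\rho=2s\nu.$$

Then $(2s-1)\mu<1$ says exactly that $\rho<1$.

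**Theorem 1 (Upper bound).** *Let $\varepsilon=0$ and let Assumption 1 hold. Fix any $\mathbf x^0$, put $R=\|\mathbf x^0\|_1+sB$, and run (LISTA-CP) with*

$$\mathbf W^k=\frac{\tilde{\mathbf W}}{1+\mu},\qquad\theta_k=\nu R\rho^k.\tag{3}$$

*Then, for all $\mathbf x^*\in\mathcal X(B,s)$ and $k\ge1$,*

$$\operatorname{supp}\mathbf x^k\subseteq S,\qquad\|\mathbf x^k-\mathbf x^*\|_2\le\frac{R}{\sqrt s}\,\rho^k.\tag{4}$$

For $\mathbf x^0=0$, the bound is $C\exp(-ck)$ with $C=\sqrt s\,B$ and $c=-\log\rho>0$. If $\mu=0$, one layer is exact and any $c>0$ works.

The lower bound concerns arbitrary weights, under the conditions of [3].

**Assumption 2.** The support $S$ is random with $2\le|S|\le s$. Given $S$, the entries of $\mathbf x^*_S$ are independent and uniform on $[-B,B]$. The parameters $\{\mathbf W^k,\theta_k\}$ are deterministic, $\mathbf x^0=0$, and there is a $\sigma>0$ such that, for every $k$:

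1. the smallest singular value of $\mathbf I-(\mathbf W^k_{:,S})^T\mathbf D_{:,S}$ is at least $\sigma$ for each possible $S$;
2. $\operatorname{supp}\mathbf x^k\subseteq S$ almost surely.

**Theorem 2 (Lower bound).** *Let $\varepsilon=0$, let Assumption 2 hold, and put $\bar c=\log(1+2^s/\sigma)$. For every $k\ge0$ and $\delta>0$, the iterates of (LISTA-CP) satisfy*

$$\|\mathbf x^k-\mathbf x^*\|_2\ge\delta\|\mathbf x^*\|_2\exp(-\bar ck)\quad\text{with probability at least }1-s^{3/2}\delta.\tag{5}$$

Theorem 1 is the main theorem of [3] in its existence form: some scalars $\{\gamma_k,\theta_k\}$ give linear convergence uniformly over $\mathcal X(B,s)$. Theorem 2 says that, within Assumption 2, learned matrices cannot improve this order of convergence.

The full text of [3] also gives a rate for each admissible sequence of step sizes. Its best factor, $(2s-1)\mu$, is slightly smaller than $\rho$. We recover this refinement as well.

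**Theorem 3 (All step sizes).** *Let $\varepsilon=0$ and $\mathbf x^0=0$, and let Assumption 1 hold. For any $0<\gamma_k<2/(1+(2s-1)\mu)$, put*

$$\rho_k=|1-\gamma_k|+(2s-1)\mu\gamma_k<1,\qquad R_k=sB\prod_{j<k}\rho_j.$$

*Take $\mathbf W^k=\gamma_k\tilde{\mathbf W}$ and $\theta_k=\gamma_k\mu r_k$, where $r_k$ is either $R_k$ or, as in [3], $\sup_{\mathbf x^*\in\mathcal X(B,s)}\|\mathbf e^k\|_1$. Then, for all $\mathbf x^*\in\mathcal X(B,s)$ and $k\ge0$,*

$$\operatorname{supp}\mathbf x^k\subseteq S,\qquad\|\mathbf e^k\|_2\le\|\mathbf e^k\|_1\le R_k.$$

**Comparison of Proofs:**

| | [2, 3] | [5, 6] | Theorem 1 |
|---|---|---|---|
| Stated range | $(2s-1)\mu<1$ | $2s\mu<1$ | $(2s-1)\mu<1$ |
| Thresholds | supremum over signals | geometric | geometric |
| Carried through the induction | support and error | support and error | error only |
| Diagonal of $\tilde{\mathbf W}^T\mathbf D$ | split off | split off | not split off |
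| Estimates on and off $S$ | separate | separate | one for both |

## Proofs of the Upper Bounds

**Lemma 1.** *For real numbers $a,v,\theta$ with $|v|\le\theta$,*

$$|\eta_\theta(a+v)-a|\le\min\{|a|,\ \theta+|v|\}.$$

*Proof.* The number $\eta_\theta(a+v)$ is the point of $[a+v-\theta,\,a+v+\theta]$ nearest to $0$. This interval contains $a$, so that point lies between $0$ and $a$. Also, every point of the interval is within $\theta+|v|$ of $a$. ∎

**Proof of Theorem 1.** Every entry of $\mathbf H=\mathbf I-\tilde{\mathbf W}^T\mathbf D/(1+\mu)$ lies in $[-\nu,\nu]$, by (2) and the identity $1-\frac1{1+\mu}=\nu$.

Suppose that $\|\mathbf e^k\|_1\le R\rho^k$, as is true for $k=0$. Then $\|\mathbf H\mathbf e^k\|_\infty\le\nu R\rho^k=\theta_k$, so (1) and Lemma 1 give

$$|e_i^{k+1}|\le\min\{|x_i^*|,\ 2\theta_k\}\qquad\text{for every }i.\tag{6}$$

At most $s$ of these bounds are nonzero. Hence $\|\mathbf e^{k+1}\|_1\le2s\theta_k=R\rho^{k+1}$, which closes the induction. Both claims in (4) follow from (6), since $2\sqrt s\,\theta_k=R\rho^{k+1}/\sqrt s$. ∎

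For Theorem 3 we apply the same lemma at a shifted point. This yields the one-layer estimate of [3] directly. Here, unlike in Theorem 1, the support is part of the induction.

**Proof of Theorem 3.** The claims hold for $k=0$. Assume them at layer $k$ for all signals, so that $\|\mathbf e^k\|_1\le r_k\le R_k$. The argument of $\eta_{\theta_k}$ in (1) is $\mathbf a+\mathbf v$, where

$$\mathbf a=\mathbf x^*+(1-\gamma_k)\mathbf e^k,\qquad\mathbf v=\gamma_k(\mathbf I-\tilde{\mathbf W}^T\mathbf D)\mathbf e^k.$$

By (2), $|v_i|\le\gamma_k\mu(\|\mathbf e^k\|_1-|e_i^k|)\le\theta_k$, so Lemma 1 applies. Since $\mathbf a$ vanishes off $S$, so does $\mathbf x^{k+1}$. Summing over $S$ gives

$$\|\mathbf e^{k+1}\|_1\le\|\mathbf a-\mathbf x^*\|_1+\sum_{i\in S}(\theta_k+|v_i|)\le\big(|1-\gamma_k|+s\gamma_k\mu+(s-1)\gamma_k\mu\big)R_k=R_{k+1}.\quad∎$$

## Proof of the Lower Bound

Counting sign patterns is an idea of [3]. We combine it with Lévy's concentration function, so that the patterns of only one layer need to be considered.

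**Proof of Theorem 2.** Condition on $S$. By Assumption 2, we may regard $\mathbf x^k$ and $\mathbf e^k$ as vectors in $\mathbb R^S$. For $t>0$, define

$$Q_k(t)=\sup_{\mathbf z\in\mathbb R^S}\ \mathbb P\big(\|\mathbf e^k-\mathbf z\|_2\le t\big).$$

Fix $\mathbf z$ and split the event $\|\mathbf e^{k+1}-\mathbf z\|_2\le t$ into two cases.

- *Some $i\in S$ has $x_i^{k+1}=0$.* Then $|x_i^*+z_i|\le t$. For each $i$, this has probability at most $t/B$.
- *No entry of $\mathbf x^{k+1}$ in $S$ vanishes.* Then (1) gives $\mathbf e^{k+1}=\mathbf A\mathbf e^k-\theta_k\mathbf g$ for some $\mathbf g\in\{\pm1\}^S$, where $\mathbf A=\mathbf I-(\mathbf W^k_{:,S})^T\mathbf D_{:,S}$. Thus $\mathbf e^k$ is within $t/\sigma$ of $\mathbf A^{-1}(\mathbf z+\theta_k\mathbf g)$, which is one of at most $2^s$ deterministic points.

The union bound yields

$$Q_{k+1}(t)\le\frac{st}{B}+2^s\,Q_k(t/\sigma).$$

Since $\mathbf e^0=-\mathbf x^*$, we have $Q_0(t)\le t/B$. With $\alpha=2^s/\sigma$, induction gives

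$$Q_k(t)\le\frac{st}{B}\sum_{j=0}^k\alpha^j\le\frac{st}{B}(1+\alpha)^k.\tag{7}$$

Take $t=\delta\sqrt s\,B(1+\alpha)^{-k}$. Because $\|\mathbf x^*\|_2\le\sqrt s\,B$, the inequality in (5) fails with probability at most $Q_k(t)\le s^{3/2}\delta$. Averaging over $S$ finishes the proof. ∎

**All layers at once:** Apply (5) with $\delta2^{-k}$ in place of $\delta$ and sum the failure probabilities. With $\bar c+\log2$ in place of $\bar c$, the bound then holds for all $k\ge1$ simultaneously.

**Constants:** The exponent in [3] is $\log(3^s/\sigma)$. Ours is at least as good whenever $\sigma\le3^s-2^s$, and so for every $\sigma\le5$. In the remaining range $3^s-2^s<\sigma<3^s$ where their exponent is positive, we have $\sum_{j\le k}\alpha^j\le\frac95(3^s/\sigma)^k$. There (7) gives their exponent too, with the larger failure probability $\frac95s^{3/2}\delta$.

## Robustness from the Same Proof

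**Motivation:** The proof of Theorem 1 uses only an entrywise bound on $\mathbf H$ and the sum of (6). It therefore tolerates errors in the dictionary, the measurements and the sparsity model.

**Perturbed model:** Let $\mathbf b=\tilde{\mathbf D}\mathbf x^*+\varepsilon$, and run (LISTA-CP) with $\tilde{\mathbf D}$ and a fixed weight $\mathbf W$. Suppose that:

- all entries of $\mathbf I-\mathbf W^T\tilde{\mathbf D}$ have magnitude at most $\nu'<1/(2s)$;
- $\|\mathbf W^T\varepsilon\|_\infty\le\zeta$ and $\|\mathbf e^0\|_1\le E_0$;
- the entries of $\mathbf x^*$ outside its $s$ largest have $\ell_1$ norm at most $\tau$.

**Error bound:** Set $\theta_k=\nu'E_k+\zeta$ and $E_{k+1}=2s\theta_k+\tau$. If $\|\mathbf e^k\|_1\le E_k$, the argument of $\eta_{\theta_k}$ is entrywise within $\theta_k$ of $\mathbf x^*$. So (6) holds, and its sum is at most $E_{k+1}$. We obtain a bound of the type found in [9]:

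$$\|\mathbf e^k\|_1\le E_k\le(2s\nu')^kE_0+\frac{2s\zeta+\tau}{1-2s\nu'}.$$

## Validation on an Exact Example

**Dictionary:** Let the $M\ge3$ columns of $\mathbf D$ be the unit vertices of a regular simplex in $\mathbb R^{M-1}$. They sum to zero and have pairwise inner products $-1/(M-1)$. Every feasible $\mathbf W$ satisfies $\sum_{j\ne i}(\mathbf W_{:,i})^T\mathbf D_{:,j}=-1$. Hence $\mu=1/(M-1)$, and we may take $\tilde{\mathbf W}=\mathbf D$. Every entry of $\mathbf H$ is then $1/M$, and $\rho=2s/M$.

**The bound in Theorem 1 is attained:** Let $2s<M$, $\mathbf x^0=0$ and $\mathbf x^*=B\mathbf 1_S$ with $|S|=s$. If $\mathbf e^k=-B\rho^k\mathbf 1_S$, as is true for $k=0$, then every entry of $\mathbf H\mathbf e^k$ equals $-\theta_k$. Since $2\theta_k=B\rho^{k+1}<B$, we get $\mathbf x^{k+1}=(B-2\theta_k)\mathbf 1_S$, that is, $\mathbf e^{k+1}=-B\rho^{k+1}\mathbf 1_S$. So the error bound in (4) is an equality at every layer.

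**The sparsity range cannot be enlarged:** If $2s\ge M$, split the indices into sets $T$ and $T^c$ of size at most $s$. The signals $B\mathbf 1_T$ and $-B\mathbf 1_{T^c}$ have the same measurements under this dictionary, so no method recovers both.

## References

[1] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," in *ICML*, 2010.

[2] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," in *NeurIPS*, 2018.

[3] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," in *ICLR*, 2019 (paper and poster).

[4] O. Melnyk and S. Neumayer, "Data-driven regularization for inverse problems," arXiv:2610.40048, 2026.

[5] Y. Jiao, B. Jin, and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," arXiv:1704.03121, 2017.

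[6] J. Zarka, L. Thiry, T. Angles, and S. Mallat, "Deep network classification by scattering and homotopy dictionary learning," in *ICLR*, 2020.

[7] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Transactions on Information Theory*, 1995.

[8] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," arXiv:0809.2650, 2008.

[9] A. Juditsky and A. Nemirovski, "Accuracy guarantees for $\ell_1$-recovery," arXiv:1008.3651, 2010.

[10] Y. Wang, J. Zeng, Z. Peng, X. Chang, and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," arXiv:1408.6890, 2014.
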